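# A short proof of uniform exponential convergence of sample average approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Xu proved that sample averages of a Hölder continuous random function converge to its expectation uniformly on a compact set, with an exponentially small probability of error. Their theorem assumes an i.i.d. sample and finite moment generating functions near zero for the function values and the Hölder modulus. We give a short, self-contained proof under the same assumptions. One number serves both as the mesh of a finite net and as the parameter of an exponential moment, which makes the discretization error a second-order term. The theorem then follows from the exponential series and one application of Markov's inequality. The proof also gives explicit constants and sample size estimates.

**Keywords:** stochastic programming; sample average approximation; exponential convergence; bracketing; sample size

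## 1. Introduction

This article concerns the stochastic program

$$
\operatorname*{Min}_{x\in\mathcal X}\ \big\{f(x):=\mathbb E[h(x,\xi)]\big\} \tag{1.1}
$$

and its sample average approximation (SAA)

$$
\operatorname*{Min}_{x\in\mathcal X}\ \Big\{\hat f_N(x):=\frac1N\sum_{j=1}^N h(x,\xi^j)\Big\}. \tag{1.2}
$$

Here $\mathcal X\subset\mathbb R^n$ is non-empty and compact, $\xi$ is a random vector with support $\Xi\subset\mathbb R^d$, and $\xi^1,\dots,\xi^N$ are independent copies of $\xi$. The function $h:\mathcal X\times\Xi\to\mathbb R$ is measurable and integrable in its second argument. The quality of the approximation is governed by

$$
\Delta_N:=\sup_{x\in\mathcal X}\big|\hat f_N(x)-f(x)\big|,
$$

because every $\delta$-optimal solution of (1.2) is $(\delta+2\Delta_N)$-optimal for (1.1).

In their study of stochastic programs with equilibrium constraints, Shapiro and Xu [9, Theorem 5.1] showed that $\operatorname{Prob}\{\Delta_N\ge\varepsilon\}$ decays exponentially in $N$, under the Hölder and exponential moment conditions recalled in Section 2. Their results on directional derivatives, subdifferentials and sharp local minimizers [9, Theorems 5.2–5.4] are consequences of this theorem. A textbook account of the Lipschitz case is given in [8, Section 7.2.10].

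Exponential bounds for families of sample means go back at least to Sethuraman [7]. In stochastic programming, Homem-de-Mello [4] treated non-i.i.d. sampling, and Xu [14] and Sun and Xu [10] relaxed the Hölder condition. More recently, Oliveira and Thompson [6] considered heavy tails, and Zhang and Li [15] considered adaptive importance sampling.

Our aim is to simplify the proof of the Shapiro–Xu theorem with no change in its assumptions or conclusion. The idea is the following. Discretizing $\mathcal X$ at mesh $r$, measured in $\|\cdot\|^\gamma$ where $\gamma$ is the Hölder exponent, causes an error proportional to $r$. In an exponential moment with parameter $t$, this error is multiplied by $t$. If $r=t$, it has order $t^2$, like the Taylor remainder which has to be bounded anyway. One estimate therefore handles both discretization and sampling.

The tools are classical. Bounding an integrand by a local envelope before averaging goes back to Wald [13], and our envelopes are the usual brackets for Lipschitz classes [12, Example 19.7]. Applying Markov's inequality to an exponential is the method of Bernstein and Chernoff [2]. Bounding a maximum by a sum of exponentials, and estimating the exponential series term by term, are also standard [1, Chapter 2]. What we add is the choice $r=t$ and the resulting proof, which we have not seen elsewhere.

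Section 2 states the assumptions and compares the argument with earlier ones. Section 3 contains the proof and the sample size estimates.

## 2. Preliminary discussion

### 2.1 *The assumptions*

We use the conditions of [9], with the same labels.

**(C1)** For each $x\in\mathcal X$, the quantity $M_x(t):=\mathbb E\big[e^{t(h(x,\xi)-f(x))}\big]$ is finite when $|t|$ is small enough.

**(C2)** For some $\gamma>0$ and some measurable $\kappa:\Xi\to\mathbb R_+$,
$$
|h(x,\xi)-h(y,\xi)|\le\kappa(\xi)\|x-y\|^\gamma,\qquad x,y\in\mathcal X,\ \xi\in\Xi .
$$

**(C3)** The quantity $\mathbb E[e^{t\kappa(\xi)}]$ is finite when $|t|$ is small enough.

The range of $t$ in (C1) may depend on $x$. By (C2) and (C3), $\hat f_N-f$ is continuous. Hence $\Delta_N$ is a supremum over a countable dense set and is measurable. We write $D$ for the diameter of $\mathcal X$.

### 2.2 *Earlier arguments*

We know of three routes to the theorem.

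*Averaging first, then discretizing.* The proof in [8,9] applies Cramér's upper bound at the points of a net and uses the positivity of the rate functions. The Hölder modulus of $\hat f_N$ is random, so a second large deviation bound is needed for $N^{-1}\sum_j\kappa(\xi^j)$. The tolerance $\varepsilon$ is then divided among three errors, and the two kinds of exceptional events are combined. The proof below has no rate functions, no exceptional event for the modulus and no three-term decomposition.

*General concentration results.* One can combine a concentration inequality for $\Delta_N$ about its mean, as in [5], with a uniform law of large numbers in mean. One can also use a chaining bound, as in [3,11]. These methods can give finer estimates, but the passage from pointwise to uniform control takes place inside the quoted results.

*Bracketing.* This is the shortest elementary route known to us, and the closest to ours. One chooses brackets whose mean width is a fraction of $\varepsilon$, recentres their endpoints, and applies the scalar inequality of Cramér or Bernstein to each endpoint with the remaining tolerance. This already avoids a separate event for the modulus. It still consists of a reduction to finitely many averages followed by a scalar tail theorem, each with its own parameter. Our proof merges the two stages: the brackets are never recentred, there is one parameter, and the numerical inequality (3.3) replaces the scalar theorem. The saving over this route is smaller than the saving over the other two.

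## 3. Exponential convergence

**THEOREM 3.1** (Shapiro and Xu [9, Theorem 5.1]) *Let $\mathcal X$ be compact, let the sample be i.i.d., and assume* (C1)–(C3). *For each $\varepsilon>0$ there are constants $C(\varepsilon)>0$ and $\beta(\varepsilon)>0$ such that*

$$
\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le C(\varepsilon)e^{-N\beta(\varepsilon)}\qquad\text{for all }N\ge1. \tag{3.1}
$$

*Proof* Put $g(x,\xi):=h(x,\xi)-f(x)$ and $K(\xi):=\kappa(\xi)+\mathbb E[\kappa(\xi)]$. Condition (C2) and its expectation give

$$
|g(x,\xi)-g(y,\xi)|\le K(\xi)\|x-y\|^\gamma . \tag{3.2}
$$

Fix $x_0\in\mathcal X$. Then, for all $y\in\mathcal X$,

$$
|g(y,\xi)|+K(\xi)\le W(\xi):=|g(x_0,\xi)|+(1+D^\gamma)K(\xi).
$$

By (C1), (C3) and the Cauchy–Schwarz inequality, $W$ has a finite exponential moment. Dominated convergence then gives $\mathbb E[e^{W/a}]\le2$ for some $a>0$. Dividing $h$, $\kappa$ and $\varepsilon$ by $a$, we may assume that $a=1$.

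Let $t:=\min\{1,\varepsilon/2\}$. For real numbers with $|u|+|v|\le w$,

$$
e^{tu+t^2v}=1+tu+t^2v+\sum_{k\ge2}\frac{t^k(u+tv)^k}{k!}\le 1+tu+t^2(e^w-1). \tag{3.3}
$$

Take $u=\pm g(y,\xi)$, $v=K(\xi)$ and $w=W(\xi)$. Since $g(y,\xi)$ has mean zero,

$$
\mathbb E\big[e^{\pm tg(y,\xi)+t^2K(\xi)}\big]\le1+t^2\le e^{t^2},\qquad y\in\mathcal X. \tag{3.4}
$$

By compactness, there is a finite set $Y\subset\mathcal X$ such that each $x\in\mathcal X$ has some $y\in Y$ with $\|x-y\|^\gamma\le t$. For such a pair, (3.2) gives $\pm tg(x,\xi)\le\pm tg(y,\xi)+t^2K(\xi)$. Summing over the sample and exponentiating, we obtain

$$
e^{tN\Delta_N}\le\sum_{y\in Y}\ \sum_{s=\pm1}\ \prod_{j=1}^N e^{stg(y,\xi^j)+t^2K(\xi^j)} . \tag{3.5}
$$

By independence and (3.4), the right-hand side has expectation at most $2|Y|e^{Nt^2}$. Since $\varepsilon\ge2t$, Markov's inequality yields

$$
\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le e^{-2Nt^2}\cdot2|Y|e^{Nt^2}=2|Y|e^{-Nt^2}.
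$$

Neither $t$ nor $Y$ depends on $N$, so this is (3.1). ∎

The only property of $\mathcal X$ used in the proof is total boundedness. The argument therefore applies unchanged to any totally bounded metric space.

### 3.1 *Estimates of the sample size*

To make the constants explicit, recall that for each $\nu>0$ the set $\mathcal X$ contains a $\nu$-net with at most

$$
(1+2D/\nu)^n \tag{3.6}
$$

points. Indeed, take a maximal subset of $\mathcal X$ whose points are more than $\nu$ apart. It is a $\nu$-net, and the balls of radius $\nu/2$ about its points are disjoint and lie in a ball of radius $D+\nu/2$. Comparing volumes gives (3.6).

**COROLLARY 3.2** *Under the assumptions of Theorem* 3.1, *let $W$ be as in its proof and let $a>0$ satisfy $\mathbb E[e^{W/a}]\le2$. Then, for $0<\varepsilon\le2a$ and $N\ge1$,*

$$
\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le2\Big[1+2D\Big(\frac{2a}{\varepsilon}\Big)^{1/\gamma}\Big]^n\exp\Big\{-\frac{N\varepsilon^2}{4a^2}\Big\}. \tag{3.7}
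$$

*Proof* In the original units, the proof of Theorem 3.1 has $t=\varepsilon/(2a)$. Choose $Y$ by (3.6) with $\nu=t^{1/\gamma}$. ∎

Thus, for $0<\varepsilon\le 2a$ and $\alpha\in(0,1)$, we have $\Delta_N<\varepsilon$ with probability at least $1-\alpha$ whenever

$$
N\ge\frac{4a^2}{\varepsilon^2}\Big[n\log\Big(1+2D\Big(\frac{2a}{\varepsilon}\Big)^{1/\gamma}\Big)+\log\frac2\alpha\Big]. \tag{3.8}
$$

This estimate requires only (C1)–(C3). The sample size estimate in [9] is derived for $\gamma=1$ under the following stronger form of (C1).

**(C4)** For some $\sigma>0$, we have $M_x(t)\le e^{\sigma^2t^2/2}$ for all $x\in\mathcal X$ and $t\in\mathbb R$.

The constant $\sigma$ can be much smaller than $a$, so it is useful to have an exponent that depends on $\sigma$ instead. The same argument gives one after a change of mesh.

**PROPOSITION 3.3** *Let $\mathcal X$ be compact, let the sample be i.i.d., and assume* (C2)–(C4). *Choose $b>0$ with $\mathbb E[e^{K/b}]\le2$, where $K=\kappa+\mathbb E[\kappa(\xi)]$. Then, for $0<\varepsilon\le2\sigma$ and $N\ge1$,*

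$$
\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le2\Big[1+2D\Big(\frac{2b}{\varepsilon}\Big)^{1/\gamma}\Big]^n\exp\Big\{-\frac{N\varepsilon^2}{16\sigma^2}\Big\}. \tag{3.9}
$$

*Proof* Put $t:=\varepsilon/(4\sigma^2)$ and $r:=\varepsilon/(2b)$, and let $Y$ be an $r^{1/\gamma}$-net as in (3.6). By (3.2), inequality (3.5) holds with $trK$ in place of $t^2K$. Since $2trb=t\varepsilon\le1$, Jensen's inequality gives

$$
\mathbb E[e^{2trK}]\le\big(\mathbb E[e^{K/b}]\big)^{t\varepsilon}\le e^{t\varepsilon}.
$$

By the Cauchy–Schwarz inequality and (C4),

$$
\mathbb E\big[e^{\pm tg(y,\xi)+trK(\xi)}\big]\le e^{\sigma^2t^2+t\varepsilon/2}=e^{3t\varepsilon/4}.
$$

Independence and Markov's inequality now give $\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le2|Y|e^{-Nt\varepsilon/4}$, and (3.9) follows. ∎

The corresponding bound [9, (5.13)] has exponent $\varepsilon^2/(32\sigma^2)$ and an additional term $e^{-N\lambda}$, which comes from the exceptional event for the modulus. That term is absent from (3.9). In exchange, (3.9) is restricted to $\varepsilon\le2\sigma$, and its prefactor involves $b$ in place of the smaller quantity $\mathbb E[\kappa(\xi)]$.
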